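\documentclass{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand\code{{\cal C}}
\newcommand\xc{{\cal X}}
\newcommand\yc{{\cal Y}}
\newcommand\ii{{\rm i}}
\newcommand\Ex{\mathbb{E}}
\newcommand\Dm{D_{\min}}

\begin{document}

\title{The Zero-Rate Error Exponent Is Approached at Logarithmic Speed in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Let $E_M$ be the best error exponent for $M$ codewords on a discrete memoryless channel whose zero-error capacity is zero. Shannon, Gallager and Berlekamp showed that $E_M$ exceeds the zero-rate exponent $E(0)$ by $O(1/\sqrt{\log\log M})$. The excess is shown here to be $O(\log\log M/\log M)$ for every such channel, and to be of exact order $1/\log M$ for a channel with five inputs. For a class that contains all nonnegative-definite channels, the worst-case order is exactly $1/\log M$. It becomes $1/\log^2M$ when no two rows of the channel are proportional on their common support. The two extremal channels carry $\exp(n^{1/3+o(1)})$ and $\exp(n^{1/5+o(1)})$ messages, respectively, with error probability at most $e^{-nE(0)}$.
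\end{abstract}

\section{Introduction}

Zero is the only low rate at which the reliability function is known for all discrete memoryless channels (DMCs) with zero zero-error capacity. Its value $E(0)$ is achieved by expurgation \cite{gallager}, and the converse is due to Berlekamp \cite{berlekamp,SGB}. The converse shows that the best exponent $E_M$ of codes with $M$ codewords decreases to $E(0)$ as $M$ grows. The difference $E_M-E(0)$ thus measures how much a zero-rate code can gain from having few codewords.

Chang, Chen, Alajaji and Han \cite{ccah} studied arbitrary zero-rate codes on the binary symmetric channel (BSC). By comparing codewords two at a time, they proved that the asymptotic generalized Poor-Verd\'u bound has the true error exponent, and they suggested that their approach could serve for other channels (see \cite{ties} for positive rates). Any pairwise analysis leads to the question of how good the worst pair in a large code can be.

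For the BSC and other pairwise reversible channels, Plotkin's argument answers this question, and $E_M-E(0)$ has order $1/M$ \cite{SGB}. On a general channel, a pair benefits from the asymmetry of its joint type, so one must first find nearly symmetric pairs. Berlekamp does this by repeatedly halving the code, and obtains $E_M-E(0)=O(1/\sqrt{\log\log M})$. The proofs in \cite{blinovsky,bd} use Ramsey's theorem and a lemma of Koml\'os \cite{komlos}. They color the pairs by quantized joint type, which yields a small, alphabet-dependent power of $1/\log M$. To our knowledge, the true worst-case order has remained undetermined.

In this paper, we show that this order is $(\log M)^{-1+o(1)}$. Specifically, for DMCs with zero zero-error capacity, we prove the following.
\begin{itemize}
\item Every such channel satisfies
$$E_M-E(0)=O(\log\log M/\log M).$$
\item The factor $\log\log M$ can be removed for \emph{decomposable} channels. These include all nonnegative-definite channels and all channels with at most four inputs. If, in addition, no two rows are proportional on their common support, the bound is $O(1/\log^2M)$.
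\item The last two bounds are attained by two specially built decomposable channels. The largest codes for them with error probability at most $e^{-nE(0)}$ have $\exp(n^{1/3+o(1)})$ and $\exp(n^{1/5+o(1)})$ codewords.
\end{itemize}

The upper bounds extract no subcode. We instead place on the pairs of codewords a weight with two factors. The first is a band-limited window that suppresses asymmetric pairs. The second is an exponential tilt toward pairs that agree in many positions. A window of width $1/t$ need not be positive semidefinite, but it becomes so under a tilt of strength proportional to $t$. A code of size $M$ allows a tilt of strength proportional to $\log M$ before the diagonal pairs dominate. This gives, in particular, a short new proof of Berlekamp's converse.

Section~II constructs the weights. Section~III proves the upper bounds, and Section~IV presents the channels that attain them. Section~V lists what remains open.

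\section{Positive Semidefinite Weights on Pairs of Codewords}

Throughout, $W$ is a DMC with finite alphabets $\xc$ and $\yc$, where $q\triangleq|\xc|\geq2$. Its rows are distinct, and every two of them have a common output of positive probability; the latter means that the zero-error capacity is zero. Logarithms are natural. Constants $c,C,C_1,\ldots$ are positive and depend only on $W$.

For $a,b\in\xc$ and $s\in[0,1]$, let
$$\mu_{ab}(s)\triangleq-\log\sum_y W(y|a)^{1-s}W(y|b)^s,$$
where the sum runs over the common support of the two rows. This function is smooth, nonnegative and concave, with $\mu_{ab}(s)=\mu_{ba}(1-s)$ and $\mu_{aa}=0$. Define
$$B_{ab}\triangleq\mu_{ab}(\tfrac12),\qquad A_{ab}\triangleq\mu_{ab}'(\tfrac12).$$
The Bhattacharyya matrix $B$ is symmetric, and $A$ is antisymmetric. Let $\alpha$ be the largest absolute row sum of these two matrices. The zero-rate exponent is
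\begin{equation}
E(0)=\max_Q Q^{\sf T}BQ>0,\label{e0}
\end{equation}
where $Q$ ranges over the probability vectors on $\xc$.

For a $q\times q$ matrix $F$ and words $x,u\in\xc^n$, write
$$F(x,u)\triangleq\frac1n\sum_{\ell=1}^nF_{x_\ell u_\ell}.$$
Thus, for the identity matrix, $I(x,u)$ is the fraction of positions at which $x$ and $u$ agree. The Chernoff distance is
$$D(x,u)\triangleq\max_{0\leq s\leq1}\frac1n\sum_{\ell=1}^n\mu_{x_\ell u_\ell}(s).$$
For a code $\code_n\subseteq\xc^n$ with $M\geq2$ equiprobable codewords, let $a_n$ be its minimum probability of decoding error, and let $\Dm$ be the smallest Chernoff distance between distinct codewords.

\begin{lemma}[Shannon, Gallager and Berlekamp \cite{SGB}]\label{sgb}
Every such code satisfies
\begin{equation}
\frac1{4M}e^{-n\Dm-C\sqrt n}\leq a_n\leq(M-1)e^{-n\Dm}.\label{sgb-eq}
\end{equation}
\end{lemma}

Repeating a code preserves $\Dm$. Hence
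$$E_M\triangleq\lim_{n\to\infty}-\frac1n\log\min_{|\code_n|=M}a_n$$
equals the supremum of $\Dm$ over codes of size $M$ and any blocklength.

Two distinct inputs form a \emph{singular pair} if their rows are proportional on their common support. The inputs of the binary erasure channel form such a pair. A channel with positive transition probabilities has none. For $t>0$, set
$$\Psi_t(x,u)\triangleq1-\frac{t^2}{\pi^2}A(x,u)^2.$$
We omit the arguments $(x,u)$ when no confusion arises.

\begin{lemma}\label{tangent}
For all pairs of words, $D\leq2B\leq2\alpha$ and
\begin{equation}
D\leq B+\frac\pi{2t}-\frac\pi{4t}\Psi_t.\label{tan1}
\end{equation}
If $W$ has no singular pair, then
\begin{equation}
D\leq B+\frac{C_1}{t^2}-\frac{C_1}{t^2}\Psi_t\label{tan2}
\end{equation}
whenever $x=u$ or $D(x,u)\geq E(0)/2$.
\end{lemma}
\begin{IEEEproof}
Let $\mu(s)=\frac1n\sum_\ell\mu_{x_\ell u_\ell}(s)$. Since $\mu$ is concave and nonnegative, $\mu(s)\leq\mu(s)+\mu(1-s)\leq2B$. Its tangent at $s=\frac12$ gives
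$$D\leq B+\frac{|A|}2\leq B+\frac\pi{4t}+\frac{tA^2}{4\pi},$$
which is \eqref{tan1}.

Next, $-\mu_{ab}''(s)$ is the variance of the log-likelihood ratio under a law that charges the whole common support. Without singular pairs it is positive for $a\neq b$. By compactness, $-\mu_{ab}''(s)\geq cB_{ab}$ for all $a,b,s$. If $D\geq E(0)/2$, then $B\geq E(0)/4$, so that $-\mu''\geq cE(0)/4$ and
$$D\leq B+\frac{2A^2}{cE(0)}.$$
This is \eqref{tan2}. For $x=u$, both sides of \eqref{tan2} vanish.
\end{IEEEproof}

We now define the window. Let $V$ and $V'$ have density $\frac\pi2\cos(\pi v)$ on $[-\frac12,\frac12]$, let $\xi$ be uniform on $\{-\frac12,\frac12\}$, and take the three independent. Direct integration gives $\Ex[e^{\ii zV}]=\cos(z/2)/(1-z^2/\pi^2)$. Therefore
$$\phi(z)\triangleq\left(\frac{\cos(z/2)}{1-z^2/\pi^2}\right)^2\in[0,1]$$
satisfies
\begin{IEEEeqnarray}{rCl}
\phi(z)&=&\Ex\big[e^{\ii z(V+V')}\big],\label{cf1}\\
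(1-z^2/\pi^2)\,\phi(z)&=&\Ex\big[e^{\ii z(V+\xi)}\big].\label{cf2}
\end{IEEEeqnarray}
Both $V+V'$ and $V+\xi$ lie in $[-1,1]$. The function in \eqref{cf2} is Logan's extremal function \cite{logan}, and we use it in the manner of Delsarte's linear programming method \cite{delsarte}.

A \emph{kernel} is a function $K$ on $\code_n\times\code_n$. Products and exponentials of kernels are entrywise, and
$$\Sigma[K]\triangleq\sum_{x,u\in\code_n}K(x,u)$$
includes the diagonal. For a number $\kappa\geq0$, we write $K\succeq\kappa$ if the matrix with entries $K(x,u)-\kappa$ is Hermitian positive semidefinite. This implies $\Sigma[K]\geq\kappa M^2$. By the Schur product theorem, $K\succeq\kappa$ and $K'\succeq\kappa'$ imply $KK'\succeq\kappa\kappa'$.

\begin{lemma}\label{weights}
Let $t>0$, $s\geq0$ and $\theta\geq\alpha(s+t)$, and define
\begin{IEEEeqnarray*}{rCl}
L_s(x,u)&\triangleq&e^{\theta I(x,u)+sB(x,u)},\\
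w_s(x,u)&\triangleq&\phi\big(tA(x,u)\big)L_s(x,u).
\end{IEEEeqnarray*}
Then $0\leq w_s\leq L_s$, $w_s(x,x)=e^\theta$, and
\begin{enumerate}
\item[(a)] $L_se^{\ii\lambda A}\succeq1$ for $|\lambda|\leq t$;
\item[(b)] $w_s\succeq1$ and $w_s\Psi_t\succeq1$;
\item[(c)] $\Sigma[L_sB]\leq E(0)\,\Sigma[L_s]$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The first two claims are immediate from the definitions.

The $q\times q$ matrix $H=\theta I+sB+\ii\lambda A$ is Hermitian and diagonally dominant with positive diagonal. It is thus positive semidefinite, and so is the kernel $H(x,u)$. Expanding the exponential gives (a). Averaging (a) over $\lambda=t(V+V')$ and over $\lambda=t(V+\xi)$ gives (b), by \eqref{cf1} and \eqref{cf2}.

For (c), let $e_a$ denote the standard basis vectors, and write
\begin{IEEEeqnarray*}{rCl}
\theta I+sB&=&\sum_{a<b}sB_{ab}(e_a+e_b)(e_a+e_b)^{\sf T}\\
&&+\sum_a\Big(\theta-s\sum_bB_{ab}\Big)e_ae_a^{\sf T}.
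\end{IEEEeqnarray*}
All coefficients are nonnegative, so the kernel $\theta I+sB$ is a sum of kernels $f(x)f(u)$ with $f\geq0$. The same holds for its powers, and hence $L_s$ is a convergent series of such kernels. For one of them, let $v_\ell(a)=\sum_{x:\,x_\ell=a}f(x)$. Then \eqref{e0} gives
\begin{IEEEeqnarray*}{rCl}
\sum_{x,u}f(x)f(u)B(x,u)&=&\frac1n\sum_{\ell=1}^nv_\ell^{\sf T}Bv_\ell\\
&\leq&E(0)\Big(\sum_xf(x)\Big)^2.
\end{IEEEeqnarray*}
Summing over the series proves (c).
\end{IEEEproof}

The same reasoning settles the combinatorial question behind Berlekamp's converse. Let $P_{x,u}$ be the joint type of $x$ and $u$.

\begin{corollary}\label{types}
Among any $M\geq2$ words in $\xc^n$, there are two distinct words $x,u$ with
$$\max_{a,b}|P_{x,u}(a,b)-P_{x,u}(b,a)|\leq\frac{\pi q^2}{\log M}.$$
\end{corollary}
\begin{IEEEproof}
Put $\Delta_{ab}=P_{x,u}(a,b)-P_{x,u}(b,a)$, $t=(\log M)/q$ and
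$$K=\frac{e^{(q-1)tI}}{\binom q2}\prod_{a<b}\phi(t\Delta_{ab})\cdot\sum_{a<b}\Big(1-\frac{t^2\Delta_{ab}^2}{\pi^2}\Big).$$
By \eqref{cf1} and \eqref{cf2}, $K$ is an average of kernels $e^{H(x,u)}$, where $H$ is Hermitian with diagonal entries $(q-1)t$ and other entries of modulus at most $t$. Thus $\Sigma[K]\geq M^2$. The diagonal contributes $Me^{(q-1)t}<M^2$, so $K(x,u)>0$ for some $x\neq u$. This pair has $\sum_{a<b}\Delta_{ab}^2<\binom q2\pi^2/t^2$.
\end{IEEEproof}

The case in which all pairs, taken in a fixed order, have nearly the same joint type is treated in \cite{komlos,wbbj}, where Ramsey's theorem is used to reach it. Corollary~\ref{types} needs no such reduction. The codes of Section~IV show that its order in $M$ is optimal for $q\geq5$.

\section{Upper Bounds on the Error Exponent of Codes with $M$ Codewords}

Our main theorem requires nothing of the channel beyond the standing assumptions.

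\begin{theorem}\label{theorem1}
On a DMC with zero zero-error capacity, every code with $M\geq55$ codewords satisfies
\begin{equation}
\Dm\leq E(0)+\frac{4\alpha(\log\log M+2)}{\log M}.\label{thm1-eq}
\end{equation}
Hence the same bound holds for $E_M$.
\end{theorem}

We first describe the idea. Under the weight $w_s$ the asymmetry is small, so the mean of $B$ is nearly at least $\Dm$. Under the weight $L_s$ the mean of $B$ is at most $E(0)$. These two means are the logarithmic derivatives in $s$ of the two total weights. The totals stay within a factor of order $\log M$ of each other, while $s$ ranges over an interval of length proportional to $\log M$. The first mean therefore cannot exceed the second by much throughout the interval.

\begin{IEEEproof}[Proof of Theorem \ref{theorem1}]
Set
$$t=\frac{\log M}{4\alpha},\qquad\theta=2\alpha t=\frac12\log M.$$
Lemma~\ref{weights} then applies for $0\leq s\leq t$. Define
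$$Z(s)\triangleq\Sigma[L_s],\qquad Z_\phi(s)\triangleq\Sigma[w_s]\leq Z(s).$$
\begin{enumerate}
\item We begin with the growth of $Z$. Lemma~\ref{weights}(c) states that $Z'\leq E(0)Z$, and so
\begin{equation}
Z_\phi(t)\leq Z(t)\leq e^{tE(0)}Z(0).\label{step1}
\end{equation}

\item We next bound the growth of $Z_\phi$ from below. Multiply \eqref{tan1} by $w_s\geq0$ and sum over all pairs. Since $\Sigma[w_s\Psi_t]\geq0$, we obtain
$$Z_\phi'(s)=\Sigma[w_sB]\geq\Sigma[w_sD]-\frac\pi{2t}Z_\phi(s).$$
The diagonal has weight $Me^\theta=M^{3/2}$, whereas $Z_\phi(s)\geq M^2$. Hence
$$\Sigma[w_sD]\geq\Dm(1-M^{-1/2})Z_\phi(s).$$
Dividing by $Z_\phi(s)$ and integrating over $[0,t]$ yields
\begin{equation}
\log\frac{Z_\phi(t)}{Z_\phi(0)}\geq t\Dm(1-M^{-1/2})-\frac\pi2.\label{step2}
\end{equation}

\item We then compare the two totals at $s=0$. By antisymmetry of $A$,
$$R(\lambda)\triangleq\Sigma[L_0e^{\ii\lambda A}]=\Sigma[L_0\cos(\lambda A)].$$
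Lemma~\ref{weights}(a) gives $R(\lambda)\geq0$ for $|\lambda|\leq t$. Since $|A(x,u)|\leq\alpha$ and $\cos1>\frac12$, we also have $R(\lambda)\geq Z(0)/2$ for $|\lambda|\leq1/\alpha$.

The density of $V+V'$ is even and log-concave on $[-1,1]$, so $\Pr(|V+V'|\leq\delta)\geq\delta$ for $0\leq\delta\leq1$. Also, $\alpha t\geq1$ because $M\geq55$. Thus \eqref{cf1} gives
\begin{equation}
Z_\phi(0)=\Ex\big[R(t(V+V'))\big]\geq\frac{Z(0)}{2\alpha t}=\frac{2Z(0)}{\log M}.\label{step3}
\end{equation}

\item Combining \eqref{step1}, \eqref{step2} and \eqref{step3}, we get
$$\Dm(1-M^{-1/2})\leq E(0)+\frac{\log\log M+\frac\pi2-\log2}t.$$
Finally, $\Dm M^{-1/2}\leq2\alpha M^{-1/2}\leq1/t$ and $\frac\pi2-\log2<1$, which proves \eqref{thm1-eq}.
\end{enumerate}
\end{IEEEproof}

The factor $\log\log M$ comes only from \eqref{step3}. It disappears when the mean of $B$ can be bounded directly under $w_0$. Call $W$ \emph{decomposable} if
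\begin{equation}
E(0)-B_{ab}=P_{ab}+N_{ab}\quad\text{for all }a,b,\label{decomp}
\end{equation}
where $P$ is real positive semidefinite and $N$ is symmetric with nonnegative entries. Two families have this property.

First, by \eqref{e0}, the matrix on the left of \eqref{decomp} defines a quadratic form that is nonnegative on nonnegative vectors. Diananda \cite{diananda} proved that every such matrix of order at most four is of the form $P+N$. So every channel with $q\leq4$ is decomposable.

Second, consider the nonnegative-definite channels of Jelinek \cite{jelinek}, that is, those for which $Q^{\sf T}BQ$ is concave on the probability simplex. Let $Q^*$ attain \eqref{e0}, so that $h_a\triangleq E(0)-(BQ^*)_a\geq0$ for all $a$. Then \eqref{decomp} holds with
$$P_{ab}=-(e_a-Q^*)^{\sf T}B(e_b-Q^*),\qquad N_{ab}=h_a+h_b.$$

For decomposable channels we can also account for the blocklength.

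\begin{theorem}\label{theorem2}
Let $W$ be decomposable. Put $r=2$ if $W$ has no singular pair, and $r=1$ otherwise. Every code of blocklength $n$ with $M\geq2$ codewords satisfies
\begin{equation}
\Dm\leq E(0)+\frac C{(\log M)^r}-\frac{E(0)}{12}\sqrt{\frac k{qn}},\label{thm2-eq}
\end{equation}
where $k=\big\lfloor\frac{\log M}{4\log(169qn)}\big\rfloor$. In particular,
$$E_M\leq E(0)+C(\log M)^{-r}.$$
\end{theorem}

To obtain the last term of \eqref{thm2-eq}, we multiply $w_0$ by a polynomial. The argument combines the moment inequality of Welch and Sidelnikov \cite{welch,sidelnikov} with a use of nonnegative odd moments as in Kelley and Meka \cite{km}.

\begin{IEEEproof}[Proof of Theorem \ref{theorem2}]
Moving the diagonal of $N$ into $P$, we may assume that $P_{aa}=E(0)$. Then $G(x,u)\triangleq P(x,u)/E(0)$ equals $\langle v_x,v_u\rangle$ for unit vectors $v_x\in\mathbb R^m$, where $m=qn$, and
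\begin{equation}
B(x,u)\leq E(0)\big(1-G(x,u)\big).\label{BG}
\end{equation}
Since $M\leq q^n$, we have $k\leq m$. Hence $\gamma\triangleq\frac1{12}\sqrt{k/m}\leq\frac1{12}$. We may therefore assume $\Dm\geq E(0)/2$, as \eqref{thm2-eq} is otherwise trivial.

Apply Lemma~\ref{weights} with $s=0$ and $\theta=\alpha t=\frac14\log M$, and define
$$K\triangleq w_0\,(G+\gamma)^{2k}\geq0,$$
with $K=w_0$ when $k=0$.
\begin{enumerate}
\item We first show that
\begin{equation}
\Sigma[KG]\geq\gamma\,\Sigma[K].\label{gain}
\end{equation}
For $k=0$, this follows from $w_0G\succeq0$. Let $k\geq1$, and set
$$g_j\triangleq\frac{\Sigma[w_0G^j]}{\Sigma[w_0]},\qquad\rho\triangleq g_{2k}^{1/(2k)}.$$
Every $g_j$ is nonnegative, since $w_0G^j\succeq0$. H\"older's inequality gives $g_j\leq\rho^j$ for $j\leq2k$.

Let $U$ be uniform on the unit sphere of $\mathbb R^m$, and let $T=\Ex[U^{\otimes2k}]$. For every unit vector $v$, both $\langle v^{\otimes2k},T\rangle$ and $\langle T,T\rangle$ equal
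$$\kappa\triangleq\prod_{j=0}^{k-1}\frac{2j+1}{m+2j}\geq\frac{k!}{(3m)^k}\geq\Big(\frac k{9m}\Big)^k.$$
So $G^{2k}-\kappa$ is the Gram kernel of the tensors $v_x^{\otimes2k}-T$. It follows that $g_{2k}\geq\kappa$, and hence $\rho\geq4\gamma$.

Now expand
$$(G+\gamma)^{2k}(G-\gamma)=\sum_{j=0}^{2k+1}d_j\gamma^{2k+1-j}G^j,$$
where $d_j=\binom{2k}{j-1}-\binom{2k}j$. We have $d_j\geq0$ for $j>k$, and $d_{2k}\geq1$. The coefficients with $j\leq k$ are negative and sum to $-\binom{2k}k\geq-4^k$. Therefore
$$\frac{\Sigma[K(G-\gamma)]}{\Sigma[w_0]}\geq\gamma\rho^{2k}-4^k\gamma^{k+1}\rho^k\geq0.$$

\item We next show that the diagonal carries at most a fraction $M^{-1/2}$ of $\Sigma[K]$. For $k=0$, the fraction is at most $e^\theta/M=M^{-3/4}$. For $k\geq1$, we have $K\succeq\gamma^{2k}$, so the fraction is at most
$$M^{-3/4}(1+1/\gamma)^{2k}\leq M^{-3/4}(169m)^k\leq M^{-1/2}.$$

\item By Lemma~\ref{weights}(b) and the Schur product theorem, $\Sigma[K\Psi_t]\geq0$. Multiply \eqref{tan1} if $r=1$, or \eqref{tan2} if $r=2$, by $K$, and sum over all pairs. With \eqref{BG}, \eqref{gain} and Step~2, this gives
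$$\Dm(1-M^{-1/2})\leq E(0)(1-\gamma)+C_2t^{-r}.$$
Since $t=(\log M)/(4\alpha)$ and $\Dm\leq2\alpha$, inequality \eqref{thm2-eq} follows.
\end{enumerate}
\end{IEEEproof}

\section{Two Five-Input Channels with Logarithmic Convergence}

We now show that both orders in Theorem~\ref{theorem2} occur. In particular, Theorem~\ref{theorem1} is optimal up to the factor $\log\log M$.

\begin{theorem}\label{theorem3}
There are decomposable five-input channels $W_1$ and $W_2$, the second with positive transition probabilities, that have the following property. For $r\in\{1,2\}$, $M\geq2$ and $n\geq C(\log M)^{2r+1}$, some code for $W_r$ of blocklength $n$ and size $M$ satisfies
\begin{equation}
\Dm\geq E(0)+\frac c{(\log M)^r}.\label{thm3-eq}
\end{equation}
\end{theorem}

The inputs are placed on a regular pentagon. The matrix $B$ will involve only the first harmonic of the input, while $A$ will involve the second. The second harmonic can then put the codewords in a linear order at no cost in Bhattacharyya distance. Ordering $M$ objects by a bilinear form loses only a factor $\log M$. This last fact is the classical estimate for triangular truncation \cite{kp}, which also underlies the discrepancy of the greater-than function \cite{sy}.

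\begin{IEEEproof}[Proof of Theorem \ref{theorem3}]
Let $\xc=\mathbb Z_5$ and $\vartheta_{ab}=2\pi(a-b)/5$. We will construct $W_r$ so that
\begin{IEEEeqnarray}{rCl}
B_{ab}&=&\beta(1-\cos\vartheta_{ab}),\label{formB}\\
A_{ab}&=&\sigma_1\sin\vartheta_{ab}+\sigma_2\sin2\vartheta_{ab},\label{formA}\\
D(x,u)&\geq&B(x,u)+c_1|A(x,u)|^r,\label{formD}
\end{IEEEeqnarray}
with $\beta>0$ and $\sigma_2\geq1$. The matrix $(\cos\vartheta_{ab})$ is positive semidefinite and annihilates the uniform distribution. Hence \eqref{formB} implies that $E(0)=\beta$ and that the channel is decomposable.
\begin{enumerate}
\item We first construct $W_1$. Its outputs are the $15$ subsets of $\mathbb Z_5$ with one or two elements. For $b\neq a$, let
$$f_{ab}=4(1-\cos\vartheta_{ab})-\sin2\vartheta_{ab}>\log4.$$
Input $a$ produces $\{a,b\}$ with probability $e^{-f_{ab}}$, and $\{a\}$ with the remaining probability. The only common output of distinct inputs $a,b$ is $\{a,b\}$, so
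$$\mu_{ab}(s)=(1-s)f_{ab}+sf_{ba}.$$
This gives \eqref{formB} and \eqref{formA} with $\beta=4$, $\sigma_1=0$ and $\sigma_2=2$. Linearity in $s$ gives $D=B+|A|/2$, which is \eqref{formD} for $r=1$.

\item We obtain $W_2$ by perturbation. Add $\tau\in[-1,1]$ to $f_{ab}$ whenever $a-b=\pm2$. Then mix every row with the uniform output distribution, giving the latter weight $\varepsilon$.

The channel is invariant under cyclic shifts. So $B_{ab}$ is an even function of $a-b$, and $A_{ab}$ is an odd one. Every odd function on $\mathbb Z_5$ has the form \eqref{formA}, and \eqref{formB} holds exactly when
\begin{equation}
\frac{B_{20}}{1-\cos\vartheta_{20}}-\frac{B_{10}}{1-\cos\vartheta_{10}}=0.\label{tune}
\end{equation}
Both $B_{ab}$ and
$$A_{ab}=e^{B_{ab}}\sum_y\sqrt{W(y|a)W(y|b)}\,\log\frac{W(y|a)}{W(y|b)}$$
are jointly continuous in $(\tau,\varepsilon)$, including at $\varepsilon=0$, because $\sqrt z\log z\to0$ as $z\downarrow0$. At $\varepsilon=0$, we have $\sigma_2=2$ for all $\tau$, and the left side of \eqref{tune} has the sign of $\tau$. For a sufficiently small $\varepsilon>0$, the intermediate value theorem thus provides a $\tau$ for which \eqref{tune} holds and $\sigma_2\geq1$. This is $W_2$.

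Choose $C_3\geq2\alpha$ with $\mu_{ab}''\geq-C_3$ on $[0,1]$ for all $a,b$. Evaluating at $s=\frac12+A(x,u)/C_3\in[0,1]$ gives $D\geq B+A^2/(2C_3)$, which is \eqref{formD} for $r=2$.

\item We next order $M$ points by a random rotation. Let $\Theta$ have density proportional to $\cot(z/2)$ on $[1/M,\pi]$. The normalizing constant is
$$-2\log\sin\frac1{2M}\leq2\log(\pi M)\leq6\log M.$$
For an integer $1\leq d<M$,
$$\sin(dz)\cot\frac z2=1+2\sum_{j=1}^{d-1}\cos(jz)+\cos(dz).$$
This function integrates to $\pi$ over $[0,\pi]$ and is at most $2d$. Its integral over $[1/M,\pi]$ is therefore at least $\pi-2>1$, and
\begin{equation}
\Ex[\sin(d\Theta)]\geq\frac1{6\log M}.\label{order}
\end{equation}

\item We now draw one column $(X_1,\ldots,X_M)$ of the code. Given $\Theta$, let the $X_j$ be independent with
$$\Pr(X_j=a\,|\,\Theta)=\frac15\Big(1+\cos\Big(\frac{4\pi a}5-j\Theta\Big)\Big).$$
For $\zeta=e^{2\pi\ii/5}$, we have
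$$\Ex[\zeta^{X_j}|\Theta]=0,\qquad\Ex[\zeta^{2X_j}|\Theta]=\tfrac12e^{\ii j\Theta}.$$
Hence, for $j>l$, \eqref{formB}, \eqref{formA} and \eqref{order} give
\begin{IEEEeqnarray*}{rCl}
\Ex[B_{X_jX_l}]&=&E(0),\\
\Ex[A_{X_jX_l}]&=&\frac{\sigma_2}4\Ex[\sin((j-l)\Theta)]\geq\frac1{24\log M}.
\end{IEEEeqnarray*}

\item Draw $n$ independent columns, each with its own $\Theta$, and let $x_{(1)},\ldots,x_{(M)}$ be the rows. Put $\delta=3\alpha\sqrt{(\log M)/n}$. By Hoeffding's inequality, each of $B(x_{(j)},x_{(l)})$ and $A(x_{(j)},x_{(l)})$ deviates from its mean by more than $\delta$ with probability at most $2M^{-9/2}$. There are fewer than $M^2$ such quantities with $j>l$, so some realization has no such deviation.

If $n\geq C(\log M)^{2r+1}$, then $\delta\leq3\alpha C^{-1/2}(\log M)^{-r}$. For $C$ large, all $j>l$ then satisfy
\begin{IEEEeqnarray*}{rCl}
A(x_{(j)},x_{(l)})&\geq&(48\log M)^{-1},\\
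B(x_{(j)},x_{(l)})&\geq&E(0)-\frac{c_1}2(48\log M)^{-r}.
\end{IEEEeqnarray*}
In particular, the rows are distinct, and \eqref{formD} yields \eqref{thm3-eq}.
\end{enumerate}
\end{IEEEproof}

Theorems~\ref{theorem2} and \ref{theorem3} also show how many messages can be sent without giving up any of the zero-rate exponent. Let $M^*(n)$ be the largest size of a code of blocklength $n$ with $a_n\leq e^{-nE(0)}$.

\begin{corollary}\label{corollary2}
For the channel $W_r$, $r\in\{1,2\}$,
$$\frac c{(\log M)^r}\leq E_M-E(0)\leq\frac C{(\log M)^r}$$
for all $M\geq2$, and
\begin{equation}
c\,n^{\frac1{2r+1}}\leq\log M^*(n)\leq C(n\log n)^{\frac1{2r+1}}\label{count}
\end{equation}
for all large $n$. Both upper bounds hold for every decomposable channel, with $r$ as in Theorem~\ref{theorem2}.
\end{corollary}
\begin{IEEEproof}
Only \eqref{count} remains to be proved. Apply Theorem~\ref{theorem3} with $M=\lfloor\exp(c\,n^{1/(2r+1)})\rfloor$ and $c$ small. Then $n(\Dm-E(0))$ is at least of order $n^{(r+1)/(2r+1)}$, which exceeds $\log M$ for large $n$. The upper bound in \eqref{sgb-eq} gives $a_n\leq e^{-nE(0)}$.

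Conversely, let $M=\lceil\exp(C(n\log n)^{1/(2r+1)})\rceil$, and suppose that a code with at least $2M$ codewords has $a_n\leq e^{-nE(0)}$. Its $M$ most reliable codewords form a code with error probability at most $2e^{-nE(0)}$. For this subcode, \eqref{sgb-eq} gives
$$\Dm\geq E(0)-O(n^{-1/2}).$$
If $C$ is large enough, however, the last term of \eqref{thm2-eq} dominates the middle one, and for large $n$
$$\Dm\leq E(0)-(n\log n)^{-\frac r{2r+1}}.$$
Since $\frac r{2r+1}<\frac12$, the two bounds are incompatible.
\end{IEEEproof}

\begin{remark}
Let $b_n$ be the asymptotic generalized Poor-Verd\'u bound of \cite{ccah}, namely the probability that some codeword is strictly more likely than the transmitted one. On channels without singular pairs, our results also hold with $b_n$ in place of $a_n$. It suffices to adapt the pairwise comparison of \cite{ccah}.

Fix distinct codewords $x,u$ and a position $\ell$ where they differ. Any output at which they tie with positive likelihood can be changed at position $\ell$, within the common support, so as to break the tie. This multiplies both likelihoods by at least the smallest positive transition probability $W_{\min}$, and the map is at most $|\yc|$-to-one. Hence
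$$\sum_{y^n}\min\{W^n(y^n|x),W^n(y^n|u)\}\leq\Big(1+\frac{|\yc|}{W_{\min}}\Big)Mb_n.$$
The left side is twice the error probability of the code $\{x,u\}$. Together with $b_n\leq a_n$, this shows that \eqref{sgb-eq} holds for $b_n$, with a larger $C$.
\end{remark}

\section{Conclusion}

Over DMCs with zero zero-error capacity, we found the worst-case speed of convergence of $E_M$ to $E(0)$ up to a factor $\log\log M$. For decomposable channels, we found the exact worst-case orders: $1/\log M$ in general, and $1/\log^2M$ without singular pairs.

For channels that are not decomposable, we have proved only the bound of Theorem~\ref{theorem1}, whose extra factor comes from the comparison \eqref{step3}. We conjecture that $E_M-E(0)=O(1/\log M)$ for these channels as well. It also remains open whether the logarithmic gap in \eqref{count} can be closed, and what the worst-case speed is under list decoding, where the asymmetry is multilinear.

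\end{document}
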